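# Tame Data Generating Equations: Existence and Exact Coverage of Generalized Fiducial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized fiducial distribution (GFD) is the limit of an accept–reject scheme built from a data generating equation. Existing theory identifies this limit under smoothness, rank and tightness conditions, and justifies it through asymptotic normality. We work instead from one structural property of the equation, tameness, which holds for any finite program built from arithmetic, branching, exponentials, logarithms and normal quantiles. For every tame equation with continuous data, the GFD exists almost surely. For independent samples, under identifiability and moment conditions, it merges with every Bayesian posterior. Moreover, its quantiles for any tame scalar parameter are asymptotically exact confidence limits, outside a set of parameter values of vanishing measure. This last result allows latent variables, intractable likelihoods, jumps, cusps and poles, and it uses no limit experiment. It holds along a set of sample sizes of logarithmic density one, and along all sample sizes when Hellinger balls have a local dimension.

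## 1. Introduction

A data-dependent distribution on the parameter space should be well defined, and the intervals read from it should cover the truth as often as they claim. Fisher (1930) obtained both properties for a real parameter by inverting a distribution function. Generalized fiducial inference (GFI; Hannig, 2009, 2013; Hannig et al., 2016) extends the inversion to any model written as a data generating equation (DGE) $Y=G(U,\theta)$. One simulates the random component $U$ and keeps it if some parameter value reproduces the data within a tolerance $\varepsilon$. The generalized fiducial distribution (GFD) is the limiting law of that value as $\varepsilon\downarrow0$.

The limit need not exist. Hannig et al. (2016) computed it for smooth equations of full rank in which $U$ and $Y$ have the same dimension. Liu, Hannig and Murph (2022) allowed additional latent components and identified the limit as a distribution on the data generating manifold. Their theorem assumes that the truncated distributions are tight, which they verified for repeated measures analysis of variance (ANOVA) with spherical errors.

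The general frequentist justification of GFI rests on Bernstein–von Mises theorems (Hannig, 2009; Sonderegger and Hannig, 2014). The version of Borgert and Hannig (2024) requires local asymptotic normality and a tail condition on the Jacobian. For nonregular models, the Bayesian theory proceeds by finding the limiting likelihood ratio process for a given type of singularity (Ibragimov and Has'minskii, 1981; Ghosal, Ghosh and Samanta, 1995). Chernozhukov and Hong (2004) obtained exact coverage in this way for densities with jumps. Kleijn (2021) avoids limit experiments, at the price of enlarging the credible sets.

For a model given only as a simulator, the likelihood is an integral over a manifold and its singularities are unknown. We therefore look for guarantees that follow from the form of the simulator. We prove three for *tame* DGEs.

1. The GFD exists for almost all data, with no smoothness, rank, identifiability or tightness condition (Theorem 1).
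2. For independent samples it merges with every Bayesian posterior, and all fiducial sets have the correct coverage on average over any region of the parameter space (Theorem 2).
3. For fiducial and Bayesian quantiles the averaging can be removed, however irregular the likelihood is, subject to polynomial bounds and to a qualification about sample sizes (Theorem 3).

Theorem 3 is the main result. Its difficulty is that integration does not preserve tameness, so the likelihood of a latent variable model need not be tame. We show that the likelihood can nevertheless be approximated to any polynomial accuracy with very few tame pieces. The coverage function then cannot oscillate at the scale of the posterior, and so it agrees with its local average.

Section 2 gives the definitions and an example in which the GFD does not exist. Section 3 treats existence and Section 4 treats coverage. Section 5 returns to repeated measures ANOVA, and Section 6 discusses limitations. The proofs are in the appendices.

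## 2. Approximate Inference with Tame Equations

### 2.1 Tame Data Generating Equations

Fix an o-minimal structure on the real field. This is a collection of subsets of the spaces $\mathbb R^k$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals (van den Dries, 1998). Its members are called *tame*. A map is tame if its graph is. A *tame family* is the family of sections of one tame set or map.

One such structure contains $\exp$, $\log$, the normal distribution function and all analytic functions restricted to compact boxes (Speissegger, 1999). Composition, inversion, maximization and definition by cases preserve tameness. The sine function on the whole line is not tame.

**Assumption 1.** The data are generated as $Y=G(U,\theta)$, where

i) $\Upsilon\subseteq\mathbb R^m$ and $\Theta\subseteq\mathbb R^q$ are open and tame, and $G:\Upsilon\times\Theta\to\mathbb R^n$ is tame;

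ii) $U$ has a positive density $\rho$ on $\Upsilon$.

The map $G$ may be discontinuous, and $\rho$ need not be tame.

### 2.2 Generalized Fiducial Inference

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, and write $|\cdot|$ for the Euclidean norm. Let $M_u=G(u,\Theta)$. Fix a tame tie-breaking rule $\tau$, meaning that $G(u,\tau(u,z))=z$ for $z\in M_u$. Such a rule always exists. Given the data $y$ and $\varepsilon>0$:

i) draw $U$, and accept it if $\operatorname{dist}(y,M_U)<\varepsilon$;

ii) choose measurably a point $Z\in M_U$ with $\|Z-y\|<\varepsilon$, such as a nearest point if there is one;

iii) report $\hat\theta=\tau(U,Z)$.

When $\|G(U,\cdot)-y\|$ has a unique minimizer, choosing the nearest point gives the usual recipe. Let $Q_{y,\varepsilon}$ be the law of $(U,\hat\theta)$ given acceptance. If it has a weak limit $Q_y$ on $\Upsilon\times\Theta$, the GFD is the $\theta$-marginal of that limit. We write $Q_y$ for the marginal as well.

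### 2.3 An Illustrative Example

Let $Y=U+\gamma(\theta)$, where $U$ is standard normal in $\mathbb R^3$, $\Theta=(0,\infty)\times(0,1)$ and
$$\gamma(\theta)=\big(\sin\theta_1,\ \sin\sqrt2\,\theta_1,\ \sin\sqrt3\,\theta_1+\theta_2e^{-\theta_1}\big).$$
This equation is analytic and both Jacobian matrices have full rank. The area element of $\gamma$ is $O(e^{-\theta_1})$, so the usual fiducial density formula is proper for every $y$.

Yet the GFD exists for no $y$. By Kronecker's theorem the closure of $\gamma(\Theta)$ contains $[-1,1]^3$, so the acceptance probability stays bounded away from zero. For fixed $R$, acceptance with $\hat\theta_1\le R$ has probability $O(\varepsilon)$. All the mass therefore escapes to infinity.

## 3. Existence of the Fiducial Limit

Tameness rules out this behavior. The proofs for this section are in Appendix B.

**Theorem 1.** *Under Assumption 1, for Lebesgue-almost every $y$, either the acceptance probability is zero for all small $\varepsilon$, or both of the following hold.*

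i) *There is an integer $d$ such that $\varepsilon^{d-n}P\{\operatorname{dist}(y,M_U)<\varepsilon\}$ has a finite positive limit.*

ii) *$Q_{y,\varepsilon}$ converges weakly to a probability measure $Q_y$ carried by $\{(u,\theta):G(u,\theta)=y\}$.*

*In particular, at every $\theta$ for which $Y$ has a density, the GFD exists with probability one.*

**Remark 1.** For tame equations, the tightness assumed by Liu, Hannig and Murph (2022) thus holds for almost all data. The null set cannot be removed. If $Y_i=\mu+\sigma U_i$ and $n\ge2$ observations are all equal, then $\hat\sigma\to0$.

**Remark 2.** Part i) is a pointwise statement about the Minkowski content of the random set $M_U$. Ambrosio, Capasso and Villa (2009) and Villa (2014) study such limits for rectifiable random sets under additional conditions. Our main tool, Lemma 1, is a version of the Vitushkin–Ivanov inequality (see Yomdin and Comte, 2004).

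From now on the norm is $\ell_\infty$, in which case we put $s=1$, or $\ell_2$, in which case we put $s=2$. With $I$ ranging over sets of $q$ coordinates of $G$, define
$$D(u,\theta)=\Big(\sum_I|\det\nabla_\theta G_I(u,\theta)|^s\Big)^{1/s},\qquad w(u,\theta)=D(u,\theta)\,\mathbb I\{\tau(u,G(u,\theta))=\theta\}.$$
The derivatives exist almost everywhere. By tameness, some finite $K$ bounds the number of nondegenerate solutions $\theta$ of every system $G_I(u,\theta)=z$.

**Proposition 1.** *Suppose in addition that $n\ge q$ and that $Y$ has a density $f(y|\theta)$. Put*
$$k(y,\theta)=f(y|\theta)\,E\{w(U,\theta)\mid G(U,\theta)=y\},\qquad c(y)=\int k(y,\theta)\,d\theta .$$
*Then $c$ is finite almost everywhere, and at almost every $y$ with $c(y)>0$ the GFD has density $k(y,\cdot)/c(y)$. For every Borel set $A\subseteq\Upsilon$ and $R>0$,*
$$\int_{\|y\|_\infty\le R}c(y)\,Q_y(A\times\Theta)\,dy\le K\binom nq(2R)^q\,P\{U\in A\}.\tag{1}$$

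**Remark 3.** For $s=2$ and without ties, this is the density in Proposition 2 of Liu, Hannig and Murph (2022). Controlling the Jacobian through subsystems of $q$ equations is an idea of Hannig (2009, 2013). Inequality (1) says that an event that is rare for $U$ remains rare, on average, after fiducial conditioning. It will replace tail conditions on the parameter space.

## 4. Frequentist Properties

Let the data be $Y_i=g(U_i,\theta)\in\mathbb R^p$, $i=1,\dots,N$, with independent and identically distributed $U_i$. Suppose that $g$ and $U_1$ satisfy Assumption 1. In this section $P_\theta$, $F_\theta$ and $f(\cdot|\theta)$ are the law, distribution function and density of one observation, and $Y$ is the whole sample. We write $D_N$ for the function $D$ at sample size $N$, $\Pi^\pi_Y$ for the posterior under a prior density $\pi$, and $\|\cdot\|_1$ for the total variation norm.

### 4.1 Agreement with Bayesian Posteriors

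**Assumption 2.** For almost every $\theta$:

i) if $F_{\theta_k}\to F_\theta$ uniformly, then $\theta_k\to\theta$;

ii) no vector $v\ne0$ satisfies $\nabla_\theta g(U_1,\theta)v=0$ almost surely;

iii) $E_\theta\log(1+|Y_1|)<\infty$, and $E\,D_q(U,\cdot)^s$ is integrable on a neighborhood of $\theta$.

**Theorem 2.** *Under Assumptions 1 and 2, for every probability density $\pi$ on $\Theta$,*
$$\int\pi(\theta)\,E_\theta\|Q_Y-\Pi_Y^\pi\|_1\,d\theta\to0 .$$
*Consequently, if $C_N(Y)$ are measurable sets of fiducial probability $1-\alpha$, then*
$$\int\pi(\theta)\,P_\theta^N\{\theta\in C_N(Y)\}\,d\theta\to1-\alpha .$$

The proof is in Appendix C. Since $\pi$ is arbitrary, the limiting coverage equals $1-\alpha$ at almost every $\theta$ where it exists.

### 4.2 Exact Coverage

Let $\psi:\Theta\to\mathbb R$ be a tame parameter of interest whose level sets are Lebesgue null. Put
$$T_N=Q_Y\{\theta':\psi(\theta')\le\psi(\theta)\},\qquad e_N(\theta)=\sup_{0\le\alpha\le1}\big|P^N_\theta\{T_N\le\alpha\}-\alpha\big| .$$
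Thus $e_N(\theta)$ is the worst coverage error at $\theta$ of a one-sided fiducial limit for $\psi$. Let $H(\theta,\theta')=\int\{f(y|\theta)^{1/2}-f(y|\theta')^{1/2}\}^2dy$.

**Assumption 3.** $U_1$ is uniform on a unit cube. Almost every parameter value has a neighborhood $V$ and a constant $a>0$ such that

i) $\sup_{\theta\in V}E_\theta\{|Y_1|^a+f(Y_1|\theta)^a\}<\infty$;

ii) $\|P_\theta-P_{\theta'}\|_1\ge a|\theta-\theta'|^{1/a}$ for $\theta,\theta'\in V$.

Independent components with tame quantile functions, including normal ones, reduce to the uniform case. The constant $a$ may be arbitrarily small.

**Theorem 3.** *Let Assumptions 1–3 hold.*

i) *There is a set $\mathcal N$ of integers with $\sum_{N\in\mathcal N,\,N\le M}N^{-1}\sim\log M$ such that, for every $B\subseteq\Theta$ of finite measure,*
$$\int_Be_N(\theta)\,d\theta\to0\qquad(N\to\infty,\ N\in\mathcal N).$$

ii) *One may take $\mathcal N$ to be all positive integers if, for almost every $\theta$, the local dimension*
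$$\lim_{r\downarrow0}\frac{\log\operatorname{vol}\{\theta'\in V:H(\theta,\theta')\le r\}}{\log r}\tag{2}$$
*exists. This is always so when $f$ is tame.*

*The same conclusions hold for the posterior under any positive prior density. In that case Assumption 2 may be replaced by injectivity of $\theta\mapsto P_\theta$.*

The proof is in Appendix D.

**Remark 4.** The closest idea we know is Le Cam's (1973) theorem that limit experiments, when they exist, are translation invariant at almost every parameter. Theorem 3 also rests on a form of local homogeneity. It derives that homogeneity from the DGE, and neither assumes nor produces a limit experiment.

#### Question 1: Does the Choice of Equation Matter?

Liu, Hannig and Murph (2022) point out that the GFD is in general not a posterior, and that it changes when the data are transformed. By Theorem 2 both effects vanish asymptotically. Any two tame equations for the same model that satisfy Assumption 2 give GFDs that merge.

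Moreover, Assumption 2 iii) can always be arranged. Apply $y\mapsto y/(1+|y|)$ to each coordinate of the data and use the $\ell_\infty$ norm. Then $E\,D_q$ is integrable over all of $\Theta$, by (A.1) below.

#### Question 2: Does Average Coverage Already Imply Exact Coverage?

Not without tameness. Write $\theta\in(0,1)$ as $\sum_{k\ge2}d_k/k!$ with digits $0\le d_k<k$. Divide $(0,1)$ into intervals $I_k$ with lengths proportional to $1/k!$. Let $Y_1$ fall in $I_k$ with probability equal to its length, and then be uniform on the $(d_k+1)$th of $k$ equal parts of $I_k$. Assumption 3 holds and the limit (2) equals one.

When $N=\lceil k!\sqrt k\rceil$, the sample reveals exactly the digits up to $d_k$, with probability tending to one. Under the uniform prior, $T_N$ is then the fractional part of $k!\,\theta$. The average coverage is exact, but $e_N(\theta)\ge1/2-o(1)$ at every $\theta$.

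## 5. Example: Repeated Measures ANOVA without Normality

Consider the model of Liu, Hannig and Murph (2022),
$$X_{ij}=\mu_i+\sigma_zZ_j+\sigma_eE_{ij},\qquad i=1,\dots,I,\quad j=1,\dots,N,\quad I\ge2 .$$
The equation is polynomial, so Theorem 1 applies to any positive noise density on a tame open set. Spherical symmetry is not needed. The same is true of every linear mixed model.

Now let the $Z_j$ and the $E_{ij}$ be independent samples from two distributions with tame quantile functions, finite third moments, and densities in $L^{1+a}$ for some $a>0$. We check the assumptions, treating each subject as one observation.

The Jacobian of one subject is $(\mathrm{Id}_I:Z_j1_I:E_{\cdot j})$. This gives Assumption 2 ii). Every minor is linear in the $Z$'s and in the $E$'s, which gives 2 iii).

If $F_{\theta_k}\to F_\theta$, tightness of $X_{1j}-X_{2j}$ bounds $\sigma_e$ along the sequence. Tightness of $X_{\cdot j}$ then bounds the other parameters. Any limit point gives the same mean and covariance as $\theta$, so it equals $\theta$. This is 2 i).

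Assumption 3 i) follows from Jensen's inequality. The parameter is locally a smooth function of the first two moments, and these are Hölder continuous in total variation because third moments are bounded. This gives 3 ii).

Theorem 3 i) therefore applies to the treatment means, the variance components and the intraclass correlation. It covers, for example, lognormal subject effects with Weibull errors.

If instead $Z_j$ and $E_{ij}$ are $\gamma$th powers of uniform variables, with $\gamma>1$ rational, then $f$ is tame by Comte, Lion and Rolin (2000). The conclusion then holds along all $N$. This model is not regular: shifting all the means by $t$ gives $H\ge ct^{2/\gamma}$.

## 6. Concluding Remarks

For tame equations with continuous data, the fiducial recipe has a limit almost surely. Its frequentist validity does not depend on asymptotic normality.

The results have three limitations. First, coverage converges in measure over the parameter space, so nothing is claimed at a particular point, such as a singular point of a mixture model. Second, we do not know whether the exceptional sample sizes in Theorem 3 i) can occur. The proof excludes only those $N$ at which Hellinger balls lose a power of $N$ in volume while their radius changes by a power of $\log N$. Third, Theorems 2 and 3 are restricted to independent and identically distributed observations.

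## Appendix A. Tame Geometry

We use the following standard facts (van den Dries, 1998; van den Dries and Miller, 1996).

- Anything defined from tame objects by a first-order formula is tame. A point can be chosen tamely from each nonempty member of a tame family.
- A tame set has a finite partition into $C^1$ cells, on each of which a given tame map is $C^1$ of constant rank.
- For nonempty tame $A$, the set $\overline A\setminus A$ has smaller dimension than $A$. So does the set of points where $A$ is not a $C^1$ manifold of dimension $\dim A$.
- In a tame family, the number of connected components is bounded. Hence so are the number of isolated solutions of a system and the number of monotone pieces of a function of one variable.
- A tame family of sets is a Vapnik–Chervonenkis class.

By the change of variables formula, the maps $h$ of a tame family from subsets of $\mathbb R^k$ to $\mathbb R^k$ satisfy
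$$\int|\det\nabla h|\,\mathbb I\{\|h\|_\infty\le R\}\le K(2R)^k ,\tag{A.1}$$
where $K$ bounds the number of nondegenerate solutions of $h=z$. Likewise, the members of a tame family of sets of dimension at most $i$ have uniformly bounded Hausdorff measure $\mathcal H^i$ in any fixed ball. We write $B(x,r)$ for an open Euclidean ball.

**Lemma 1.** *Let $(A_t)$ be a tame family of subsets of $\mathbb R^n$ of dimension at most $d$. There are a constant $C$ and tame families $(A^i_t)$, with $\dim A_t^i\le i$ and $A_t^d=A_t$, such that for all $x\in A_t$ and $r>0$,*
$$1\le C\sum_{i=0}^dr^{-i}\,\mathcal H^i\{A^i_t\cap B(x,(d+1)r)\}.$$
*Consequently, within a fixed bounded set, $A_t$ meets $O(\delta^{-d})$ cubes of a grid of mesh $\delta\le1$, uniformly in $t$.*

*Proof.* The case $d=0$ is trivial. Choose $b>0$ so that on every $d$-plane some projection $\mathrm{pr}_I$ onto $d$ coordinates satisfies $|\mathrm{pr}_Iv|>b|v|$ for $v\ne0$. Let $A_{t,I}$ consist of the points near which $A_t$ is a $d$-dimensional $C^1$ manifold and whose tangent plane has this property for $I$. Let $A'_t$ be the union of $A_t\setminus\bigcup_IA_{t,I}$ and the sets $\overline{A_{t,I}}\setminus A_{t,I}$. Its dimension is less than $d$.

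If $B(x,r)$ meets $A'_t$, apply the induction hypothesis at a point of the intersection. Otherwise $x\in A_{t,I}$ for some $I$, and this manifold is closed in $B(x,r)$. The projection $\mathrm{pr}_I$ is a local diffeomorphism on it. A segment of length less than $br$ starting at $\mathrm{pr}_Ix$ lifts to a path of length less than $r$, so the lift can be continued to the end. The projection of $A_t\cap B(x,r)$ thus contains a ball of radius $br$, and the term $i=d$ suffices.

For the last claim, take $r=\delta$ and sum over one point in each cube. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 1

### B.1 Hitting a Random Tame Set

For a $d$-plane $T$, let $\|v\|_T=\inf_{t\in T}\|v-t\|$. Let $\beta(T)$ be the $(n-d)$-volume of $\{v\in T^\perp:\|v\|_T<1\}$. Write $T_z$ for the tangent plane of $M_u$ at $z$.

**Lemma 2.** *Let $(M_u)$ be a tame family with $\dim M_U\le d$ almost surely, and let $\varphi(u,z)\in\{0,1\}$ be tame. Define*
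$$\mu(S)=E\int_{M_U\cap S}\varphi(U,z)\,\beta(T_z)\,\mathcal H^d(dz).$$
*For almost every $y$, and any choice of $Z$ as in Section 2.2,*
$$\varepsilon^{d-n}E\big[\varphi(U,Z)\,\mathbb I\{\operatorname{dist}(y,M_U)<\varepsilon\}\big]$$
*converges to the density at $y$ of the absolutely continuous part of $\mu$.*

*Proof.* Let $X$ be the variable in square brackets. Fix $0<\delta<1/4$. Take continuous functions $\chi^\pm$ with values in $[0,1]$ such that $\chi^+$ is one on $[0,1+\delta]$ and zero beyond $1+2\delta$, while $\chi^-$ is one on $[0,1-2\delta]$ and zero beyond $1-\delta$. Take a continuous, compactly supported $\kappa\ge0$ with $\int_{\mathbb R^d}\kappa(|t|)\,dt=1$. Put
$$K^\pm(v,T)=\chi^\pm(\|v\|_T)\,\kappa(|\mathrm{pr}_Tv|),\qquad X^\pm=\varepsilon^{-d}\int_{M_u}\varphi(u,z)\,K^\pm\Big(\frac{z-y}\varepsilon,T_z\Big)\mathcal H^d(dz).$$
Choose $b$ so that $B(0,b)$ contains the unit ball of $\|\cdot\|$ and the supports of all $K^\pm(\cdot,T)$. Put $L=b+d+1$.

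Call $z\in M_u$ *$\eta$-good* if
$$X^--\delta\le X\le X^++\delta$$
for all $\varepsilon<\eta$, all $y$ with $|y-z|\le L\varepsilon$, and all admissible $Z$. The complementary set of pairs $(u,z)$ is analytic, hence universally measurable.

For $\mathcal H^d$-almost every $z$, the set $M_u$ is a $C^1$ manifold near $z$ on which $\varphi(u,\cdot)$ is constant. At such a point put $y=z+\varepsilon v$. Uniformly in $|v|\le L$, we have $\operatorname{dist}(y,M_u)/\varepsilon\to\|v\|_T$ and $X^\pm\to\varphi(u,z)\chi^\pm(\|v\|_T)$, where $T=T_z$. So almost every $z$ is $\eta$-good for some $\eta>0$.

With $M^i_u$ from Lemma 1, let
$$W=\varepsilon^{-d}\int_{M_u\cap B(y,L\varepsilon)}\big(\delta+\mathbb I\{z\text{ is not }\eta\text{-good}\}\big)\,d\mathcal H^d+\sum_{i<d}\varepsilon^{-i}\mathcal H^i\{M_u^i\cap B(y,L\varepsilon)\}.$$
We claim that for $\varepsilon<\eta$,
$$X^--CW\le X\le X^++CW,\tag{B.1}$$
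where $C$ does not depend on $\delta$ or $\eta$. If $M_u$ misses $B(y,b\varepsilon)$, then $X=X^\pm=0$. Otherwise apply Lemma 1 at a point of the intersection, with $r=\varepsilon$. If $B(y,L\varepsilon)$ contains a good point, (B.1) follows from $\delta\le CW$. If it contains none, then $1\le CW$ and $X^\pm\le CW$, and (B.1) follows again.

Take expectations, multiply by $\varepsilon^{d-n}$, and apply the differentiation theorem for locally finite measures. At almost every $y$, the terms of $W$ with $i<d$ contribute $O(\varepsilon^{d-i})$. The term with $\delta$ contributes $O(\delta)$ in the limit. The remaining term contributes a multiple of the density of the expected $\mathcal H^d$-measure of the points that are not good. These measures decrease to zero as $\eta\downarrow0$, so their densities do so almost everywhere.

Let $\nu(dz,dT)$ be the expected image of $\varphi\,\mathcal H^d|_{M_U}$ under $z\mapsto(z,T_z)$. Write its part that is absolutely continuous in $z$ as $\nu_z(dT)\,dz$. Differentiation, applied to a countable dense set of continuous functions of $T$, gives for almost every $y$
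$$\varepsilon^{d-n}EX^\pm\to\iint K^\pm(v,T)\,dv\,\nu_y(dT).$$
The inner integral lies between $(1-2\delta)^{n-d}\beta(T)$ and $(1+2\delta)^{n-d}\beta(T)$. Let $\eta$ and then $\delta$ tend to zero along sequences. The limit is $\int\beta\,d\nu_y$, which is the required density. ∎

### B.2 Proof of Theorem 1

Partition $\{(u,z):z\in M_u\}$ into $C^1$ cells on which $(u,z)\mapsto z$ has constant rank. Cells whose $u$-projection has empty interior involve only a null set of $u$, and we discard them. Each remaining cell $C$ has $u$-sections of a fixed dimension $d_C$.

If the rank on $C$ is less than $n$, its image in $\mathbb R^n$ has null closure. If the rank is $n$, the image is open. In that case, since $\rho>0$, the image of the measure $\rho(u)\,du\,\mathcal H^{d_C}(dz)$ is equivalent to Lebesgue measure on it.

Remove from $\mathbb R^n$ the closures of the images of the first kind and the boundaries of those of the second kind. This removes a closed null set. Cover the rest by countably many balls $V$, each contained in or disjoint from every image. If $V$ is disjoint from all images, the first alternative of the theorem holds on $V$.

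Otherwise let $d$ be the largest $d_C$ among the cells whose image contains $V$. Then $\dim(M_U\cap V)\le d$ almost surely. Define a finite measure on $\Upsilon\times\Theta$ by
$$\Lambda(S)=E\int_{M_U\cap V}\mathbb I_S(U,\tau(U,z))\,\beta(T_z)\,\mathcal H^d(dz).$$
Its image under $G$ has a density $c_0$ that is finite and positive almost everywhere on $V$. Disintegrate $\Lambda=\int_V Q_y\,c_0(y)\,dy$, where $Q_y$ is a probability measure on $\{G=y\}$.

Apply Lemma 2 to $M_u\cap V$ with $\varphi=\mathbb I_S(u,\tau(u,z))$, where $S$ is the whole space or an open rational box. For almost every $y\in V$ we obtain i), with limit $c_0(y)$, and also $Q_{y,\varepsilon}(S)\to Q_y(S)$ for all these boxes. The boxes are closed under intersection, and every open set is a countable union of them. This gives ii) (Billingsley, 1999, Theorem 2.2).

Finally, $Y$ lies almost surely in the support of its law, and there the acceptance probability is positive for every $\varepsilon$. ∎

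### B.3 Proof of Proposition 1

If $T$ is the range of $\nabla_\theta G$, then $\beta(T)\det(\nabla_\theta G^\top\nabla_\theta G)^{1/2}$ is a constant multiple of $D$. For $\ell_2$ this is the Cauchy–Binet formula. For $\ell_\infty$ it is the formula for the volume of a projected cube.

By the area formula, on a ball $V$ with $d=q$ the measure $\Lambda$ is a constant multiple of $w\rho\,du\,d\theta$ restricted to $G^{-1}(V)$. For the other balls, $w=0$ almost everywhere on $G^{-1}(V)$. The image of $w\rho\,du\,d\theta$ under $(G,\theta)$ has density $k$. Hence $w\rho\,du\,d\theta=\int Q_y\,c(y)\,dy$, which identifies the fiducial density. Since $w\le\sum_I|\det\nabla_\theta G_I|$, inequality (1) follows from (A.1) applied for each $u\in A$. ∎

## Appendix C. Proof of Theorem 2

We use two elementary facts. First, for nonnegative integrable functions $h_1(y,\theta)$ and $h_2(y,\theta)$,
$$\int\Big(\int h_1\,d\theta\Big)\,\Big\|\frac{h_1}{\int h_1\,d\theta}-\frac{h_2}{\int h_2\,d\theta}\Big\|_1dy\le2\|h_1-h_2\|_1 ,\tag{C.1}$$
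where an undefined ratio may be any probability measure. Second, if $\pi'=h\pi$ are prior densities and the model is identifiable off a null set, then
$$\int\pi'(\theta)\,E_\theta\|\Pi_Y^{\pi'}-\Pi_Y^{\pi}\|_1\,d\theta=E_\pi\big|h(\theta)-E_\pi\{h(\theta)\mid Y\}\big|\to0 .\tag{C.2}$$
This follows from martingale convergence, because $\theta$ is almost surely a measurable function of the infinite sample (Doob's theorem; van der Vaart, 1998, Section 10.4).

For $t>0$, let $A_N$ be the event that, for some $\theta$, the empirical distribution function of $g(U_1,\theta),\dots,g(U_N,\theta)$ differs from $F_\theta$ by more than $t$ in supremum norm. The Vapnik–Chervonenkis inequality gives $P(A_N)\le Ce^{-bN}$ for some $b>0$.

**The Jacobian.** The terms of $D_N^s$ whose rows come from $q$ distinct observations form $\binom Nq$ times a U-statistic, with kernel at most $D_q^s$. The other terms have total expectation $O(N^{q-1})ED_q^s$. Hence, for almost every $\theta$, $N^{-q/s}D_N$ converges in mean to a constant $\varpi(\theta)$, and its mean is at most $(ED_q^s)^{1/s}$. By Assumption 2 ii), $\varpi(\theta)>0$.

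Ties eventually disappear. The points of $M_u$ with infinitely many preimages form a set of dimension less than $q$. By the area formula, for almost every $(u,\theta)$ the set $\{\theta':G(u,\theta')=G(u,\theta)\}$ is therefore finite once $D_N>0$. These sets decrease with $N$, so they stabilize. The bound on $P(A_N)$ and the Borel–Cantelli lemma show that any $\theta'$ lying in all of them has $F_{\theta'}=F_\theta$. Then $\theta'=\theta$ by Assumption 2 i). Thus $w=D_N$ for all large $N$, almost surely.

Let $V$ be a ball on which $ED_q^s$ is integrable, and let $f^N$ be the density of the sample. Dominated convergence gives
$$\int_V\int\big|N^{-q/s}k(y,\theta)-\varpi(\theta)f^N(y|\theta)\big|\,dy\,d\theta\to0 .\tag{C.3}$$

**Reduction to special priors.** Let $m_\pi$ be the marginal density of $Y$. The quantity in the theorem is the total variation norm of
$$\pi(\theta)f^N(y|\theta)\,d\theta\,dy-m_\pi(y)\,Q_y(d\theta)\,dy ,$$
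which is linear in $\pi$. By Assumption 2, every prior is a countable mixture of priors with the following two properties, for some $V$, $C$ and $t$. The density satisfies $\pi\le C\varpi\mathbb I_V$. Wherever $\pi(\theta)>0$, we have $\|F_\theta-F_{\theta'}\|_\infty>2t$ for all $\theta'\notin V$. It suffices to treat such a prior.

By (C.1) and (C.3), $Q_Y(\cdot\mid V)$ merges with the posterior under the prior proportional to $\varpi\mathbb I_V$. By (C.2), that posterior merges with $\Pi_Y^\pi$. Both statements hold in mean under $m_\pi$. It remains to show that $Q_Y(V^c)\to0$.

**The tails.** Suppose that neither the true noise nor the fiducial noise lies in $A_N$. Since both reproduce $Y$, the true and fiducial parameters have distribution functions within $2t$ of each other. The fiducial parameter then lies in $V$. Hence
$$E\,Q_Y(V^c)\le P(A_N)+E\,Q_Y(A_N\times\Theta).$$
By (C.3), $m_\pi\le Cc+r_N$ with $\int|r_N|\to0$. Inequality (1), in which $K$ depends only on $g$, now gives
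$$E\,Q_Y(A_N\times\Theta)\le o(1)+P\{\|Y\|_\infty>R\}+C'N^qR^qe^{-bN}.$$
Take $R=e^{bN/(2q)}$. The last term tends to zero, and so does the middle term by the logarithmic moment condition. This proves the first assertion.

The second follows because the $\pi$-average coverage equals $E\,\Pi_Y^\pi\{C_N(Y)\}$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Two Lemmas

We use the cellular form of the Yomdin–Gromov lemma (Binyamini and Novikov, 2021). Let $\zeta$ be a bounded tame map on $(0,1)^l$ and let $r\ge1$. Then $(0,1)^l$ is covered by the images of finitely many tame maps $\phi$ with the following properties.

- The domain of $\phi$ is a product of $l$ factors, each equal to $(0,1)$ or $\{0\}$.
- The $i$th component of $\phi$ depends only on the first $i$ variables, and is strictly increasing in the $i$th.
- Both $\phi$ and $\zeta\circ\phi$ are $C^r$, with bounded derivatives up to order $r$.

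**Lemma 3.** *Let $F(z,x)$ be a bounded tame function on a product of unit cubes. For every $r$ there are a bounded tame map $\zeta$ into some $\mathbb R^k$ and a function $\Gamma\in C^r(\mathbb R^k)$ such that $\int F(z,x)\,dx=\Gamma(\zeta(z))$.*

*Proof.* Bounded tame functions have such a representation for every $r$. It suffices to show that this property survives integration in one variable $x$.

Take a representation $\Gamma(\zeta(z,x))$ of order $r+2$, and cover the cube as above at order $r+2$. Charts whose last factor is $\{0\}$ cover finitely many $x$ for each $z$, and can be ignored. Write the others as $\phi_j(s,v)=(\phi_j'(s),\phi_j''(s,v))$. The map $\phi_j'$ is injective, with a tame inverse $s_j$. The function
$$\Gamma_j(s,v)=\int_0^v\Gamma\big(\zeta\circ\phi_j(s,v')\big)\,\partial_v\phi_j''(s,v')\,dv'$$
has bounded derivatives up to order $r+1$ on a box. It therefore extends to a $C^r$ function on the whole space.

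For each $z$, consider the points $x$ covered by chart $j$ and by no earlier chart. Up to finitely many points, they correspond to boundedly many $v$-intervals, with tame endpoints $l(z)$ and $h(z)$. The integral is thus a finite sum of terms
$$\mathbb I_S(z)\big\{\Gamma_j(s_j(z),h(z))-\Gamma_j(s_j(z),l(z))\big\}$$
with $S$ tame. This is a $C^r$ function of finitely many bounded tame functions of $z$. ∎

An *atom* of a finite collection of sets is a class of points that belong to exactly the same sets. The next lemma adds control of volumes to the cylindrical decompositions of Basu (2010).

**Lemma 4.** *Let $\mathcal A$ be a tame family of subsets of $\mathbb R^k\times(0,1)^l$. There are tame families $\mathcal A'$ of subsets of $\mathbb R^k$ and $\mathcal P$ of maps $\mathbb R^k\times(0,1)^l\to\mathbb R^l$, a constant $C$, and an exponent $c$ depending only on $l$, with the following property.*

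*Given $M\ge2$ members of $\mathcal A$, one can choose at most $CM^c$ members of $\mathcal A'$. For each atom $S$ of these, one can choose at most $CM^c$ maps $\Phi_i\in\mathcal P$ and numbers $J_i>0$, such that:*

i) *for $t\in S$, each $\Phi_i(t,\cdot)$ is injective and multiplies Lebesgue measure by a factor between $J_ie^{-l/M}$ and $J_ie^{l/M}$;*

ii) *for $t\in S$, the images of these maps are disjoint subsets of $(0,1)^l$ and cover it up to volume $Ce^{-M}$;*

iii) *for each $i$, all the points $(t,\Phi_i(t,v))$ with $t\in S$ lie in one atom of the $M$ given sets.*

*Proof.* Let $l=1$. The boundary points of the $t$-sections of the given sets, together with $0$ and $1$, are listed by $O(M)$ functions of $t$ from a fixed tame family.

For each pair $h_1,h_2$ of these functions, take the sets $\{h_2-h_1>x\}$ for $x=0$ and for $x=e^{-j/M}$, $0\le j\le2M^2$. Also take the sets recording which gaps between the boundary points of each given set belong to that set. There are $O(M^4)$ sets in all.

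On an atom, the boundary points have a fixed order, and each interval between consecutive points lies in a fixed atom of the given sets. Its length is either always at most $e^{-2M}$, or constant within a factor $e^{1/M}$. Discard the intervals of the first kind and parametrize the others affinely.

For $l>1$, do this in the last variable. Apply the induction hypothesis to the resulting $O(M^4)$ sets, and compose the maps. Fubini's theorem gives i) and ii). ∎

Sets may be repeated, so $M$ can always be increased.

### D.2 Approximating the Likelihood

Almost all of $\Theta$ is covered by countably many open cubes $V$ on which Assumption 3 holds. On each of them, Theorem 2 or (C.2) allows us to compute $T_N$ from the posterior under the uniform prior on $V$. We shall prove that, for every Lipschitz function $\chi$ on $[0,1]$,
$$\int_V\Big|E_\theta\chi(T_N)-\int_0^1\chi\Big|\,d\theta\to0\tag{D.1}$$
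along a set $\mathcal N_V$ of logarithmic density one, and along all $N$ if (2) exists.

This suffices. Approximating indicators by finitely many functions $\chi$ gives $\int_Ve_N\to0$ along $\mathcal N_V$. For a fixed positive density $\pi$, the sequence $\int\pi e_N$ then tends to zero in logarithmic average, and hence along a set of logarithmic density one. If (2) exists, it tends to zero along all $N$. The same then holds for $\int_Be_N$.

Rescale so that $V=(0,1)^q$. Map the data into $(0,1)^p$ by applying $y\mapsto\frac12+y/(2+2|y|)$ to each coordinate. This changes neither the posterior nor $H$. By Assumption 3 i) and Hölder's inequality, $\int f(y|\theta)^{1+a'}dy$ is now bounded on $V$ for some $a'>0$. Hence $P_\theta(S)\le C\operatorname{vol}(S)^{a''}$ for some $a''>0$.

Where $g(\cdot,\theta)$ is $C^1$, let $J(u,\theta)$ be the largest absolute value of a $p\times p$ minor of $\nabla_ug$. Let $\sigma$ be a tame right inverse of the restriction of $g(\cdot,\theta)$ to $\{J\le\lambda\}$. The chain rule and the Cauchy–Binet formula give $1\le\lambda\sum_I|\det\nabla\sigma_I|$ almost everywhere on the image of that set. By (A.1), the image has volume $O(\lambda)$. We can therefore fix an integer $b$ such that $P\{J\le N^{-b}\}=O(N^{-3})$, uniformly on $V$.

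On $\{J>N^{-b}\}$, change variables from the $p$ coordinates of the first largest minor to $y$. Call the remaining coordinates $x$. This part of $P_\theta$ has density
$$f^0_N(y|\theta)=\int F_N(y,\theta,x)\,dx,$$
where $F_N$ is a sum of boundedly many terms $1/J$. The function $N^{-b}F_N$ is bounded and tame in $(1/N,y,\theta,x)$.

Fix a small $\eta>0$, to be chosen in Section D.6. By Lemma 3, $N^{-b}f_N^0=\Gamma\circ\zeta$, where $\Gamma\in C^r$ and the image of $\zeta$ has dimension at most $d=1+p+q$. By Lemma 1, that image meets $O(N^\eta)$ cubes of mesh $N^{-\eta/d}$. On each cube replace $\Gamma$ by a Taylor polynomial of degree $r-1$. If $r\eta/d>b+3$, this changes $f_N^0$ by at most $N^{-3}$ for large $N$. Adding $2N^{-3}$, we obtain a function $f_N$ with
$$N^{-3}\le f_N\le CN^b,\qquad\sup_{\theta\in V}\|f_N(\cdot|\theta)-f(\cdot|\theta)\|_1=O(N^{-3}).$$
It has $O(N^\eta)$ pieces. Both the pieces and the formulas on them come from tame families that do not depend on $N$.

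Call a collection of sets *sparse* if it consists of $N^{O(\eta)}$ members of a tame family that does not depend on $N$. The family may depend on $\eta$, but the constant in the exponent must depend only on $p$ and $q$. Lemma 4 turns sparse collections into sparse collections. We always apply it with $M\ge N^{3\eta}$, so that $e^{-M}$ is smaller than every power of $N$.

### D.3 Volumes of Hellinger Balls

Let $B_\theta(r)=\{\theta'\in V:H(\theta,\theta')\le r\}$. Along every coordinate line in $\theta$, the tame function $F_N$ has total variation $O(N^b)$. Hence
$$\int_{V\cap(V-v)}\|P_{\theta+v}-P_\theta\|_1\,d\theta\le C(N^b|v|+N^{-3}).$$
Average over $|v|\le N^{-b-3}$ and apply Markov's inequality. With $\kappa=q(b+4)$, outside a set of $\theta$ of vanishing measure,
$$\operatorname{vol}B_\theta(N^{-2})\ge N^{-\kappa}.\tag{D.2}$$

Put $r_-=1/(N\log N)$ and $r_+=(\log N)^3/N$. Define $\omega_N$ by
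$$\operatorname{vol}B_\theta(r_+)=N^{\omega_N(\theta)}\operatorname{vol}B_\theta(r_-).$$
Sections D.4–D.6 prove (D.1) along any set of integers on which $\omega_N\to0$ in measure. We first find such sets.

*General case.* The function $v(x)=\min\{-\log\operatorname{vol}B_\theta(e^{-x}),\ \kappa x\}$ is nondecreasing and lies in $[0,\kappa x]$. Where (D.2) holds,
$$\omega_N(\theta)\le\{v(x+\log x)-v(x-3\log x)\}/x,\qquad x=\log N .$$
By monotonicity, $\int_L^{2L}\{v(x+h)-v(x-h)\}\,dx\le6\kappa Lh$ for $h\le L$. So the bounds on $\omega_N$, summed with weights $1/N$ over $L\le\log N\le2L$, total $O(\log L)$, uniformly in $\theta$. The weights themselves total about $L$. Thus $\int_V\min(\omega_N,1)$ tends to zero in logarithmic average, and hence along a set $\mathcal N_V$ of logarithmic density one.

*If (2) exists.* The limit is finite almost everywhere by (D.2). So $\omega_N\to0$ almost everywhere, along all $N$.

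*If $f$ is tame.* For tame $F(t,x)\in[0,1]$ with $x\in(0,1)$, the function
$$F^\sharp(t)=\sup_{\lambda>0}\lambda\operatorname{vol}\{x:F(t,x)>\lambda\}$$
is tame. For every $0<\gamma<1$ it satisfies $F^\sharp\le\int F\,dx\le C_\gamma(F^\sharp)^\gamma$. Iterating, with Jensen's inequality, gives a tame $F^\sharp$ with the same bounds when $x$ ranges over a cube.

Truncate $f$ at a fixed large power of $1/r$, which changes $H^{1/2}$ by $O(r)$. Apply the construction to the rescaled Hellinger integrand. The sublevel sets of the result form a tame family $\hat B_\theta(r)$ with
$$B_\theta(r)\subseteq\hat B_\theta(r)\subseteq B_\theta(r^{1-o(1)}).$$
Apply the construction again, to the indicator of $\hat B_\theta(r)$. A tame function of $r$ is eventually on one side of each rational power of $r$. Hence $\log\operatorname{vol}\hat B_\theta(r)/\log r$ has a limit in $[0,\infty]$, and by the inclusions so does (2).

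### D.4 Reduction to Few Likelihood Ratios

From now on, generate the data and compute the posterior from the normalized version of $f_N$. By (C.1), this changes the left side of (D.1) by $O(N^{-2})$. It changes $H^{1/2}$ by $O(N^{-3/2})$.

Draw $\theta$ uniformly from $V$, then $Y$, and then $\theta'$ from the posterior density, which we denote by $p_Y$. The pairs $(\theta,Y)$ and $(\theta',Y)$ have the same law. We claim that, with probability tending to one,
$$p_Y(\theta)\le\frac2{\operatorname{vol}B_\theta(r_-)},\qquad p_Y(\theta')\le\frac2{\operatorname{vol}B_{\theta'}(r_-)},\qquad H(\theta,\theta')\le\frac{(\log N)^2}N .\tag{D.3}$$

For $\vartheta\in B_\theta(r_-)$, the likelihood ratio $L(\vartheta)$ of $\vartheta$ against $\theta$ satisfies $E_\theta|L(\vartheta)-1|=O((\log N)^{-1/2})$. Since $1/p_Y(\theta)=\int_VL$, Markov's inequality gives the first bound. The second follows by symmetry.

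By (D.2), both posterior densities are then at most $2N^\kappa$ with probability tending to one. On that event, the joint density of $(\theta,\theta',Y)$ is at most $2N^\kappa$ times the geometric mean of the two likelihoods. Its integral over the data is at most $2N^\kappa e^{-NH/4}$ when $H\ge1/N$. This proves the third bound.

By Assumption 3 ii), it follows that
$$P\{|\theta-\theta'|>N^{-a/3}\}\to0.\tag{D.4}$$

Next consider the sets where $\{f_N(y|\theta)^{1/2}-f_N(y|\theta')^{1/2}\}^2$ exceeds $e^j$, for integers $j$ with $N^{-4}\le e^j\le N^{b+4}$. They are unions of members of a sparse collection. Apply Lemma 4 in the variable $y$. It gives a sparse collection in $V\times V$, on each atom of which $H+N^{-3}$ is constant within a bounded factor. Let $A$ be the union of the atoms that meet $\{H\le(\log N)^2/N\}$, and let $A_\theta$ be its section. Then $H\le C(\log N)^2/N$ on $A$.

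On the event (D.3) we have $\theta'\in A_\theta$. By the triangle inequality, $A_\theta$ is also contained in both $B_\theta(r_+)$ and $B_{\theta'}(r_+)$. Since $\omega_N\to0$ in measure, with probability tending to one,
$$\max\{p_Y(\theta),p_Y(\theta')\}\operatorname{vol}A_\theta\le N^\eta.\tag{D.5}$$

Add the set $\{\psi(\theta')\le\psi(\theta)\}$ to the collection, and apply Lemma 4 in the variable $\theta'$. This gives a sparse collection in $V$. By Lemma 4 with $k=0$, some $N^{O(\eta)}$ of its atoms cover all but a vanishing part of $V$. We keep only those.

On each such atom $S$, retain the maps $\Phi_i$ whose graphs lie in $A$. Their images cover a set $A'_\theta\subseteq A_\theta$ that omits a volume smaller than every power of $N$. As $p_Y(\theta')\le2N^\kappa$ with probability tending to one, we have $P\{\theta'\in A'_\theta\}\to1$. In particular, atoms with no retained map have vanishing total measure, and we drop them.

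For $j=1,\dots,\ell=\lceil N^{2\eta}\rceil$, independently draw an index $i$ with probability proportional to $J_i$ and a uniform point $v$. Put $\theta_j(\theta)=\Phi_i(\theta,v)$. For each $\theta\in S$, the points $\theta_j$ are independent with density $\{1+o(1)\}/\operatorname{vol}A'_\theta$ on $A'_\theta$. The indicators $u_j=\mathbb I\{\psi(\theta_j)\le\psi(\theta)\}$ do not depend on $\theta\in S$.

Let $L_j=L(\theta_j)$ and
$$R_j=p_Y(\theta_j)\operatorname{vol}A'_\theta=L_j\,p_Y(\theta)\operatorname{vol}A'_\theta .$$
We use the standard truncation argument for importance sampling (cf. Chatterjee and Diaconis, 2018). Given $(\theta,Y)$, the variable $R_j\mathbb I\{R_j\le N^\eta\}$ has second moment at most $2N^\eta=o(\ell)$. By (D.5), the conditional mean of the discarded part tends to zero in probability. Hence, in probability,
$$\ell^{-1}\sum R_j\to1,\qquad\ell^{-1}\sum u_jR_j-T_N\to0 .$$
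By (D.5) again, $\ell^{-1}\sum L_j\ge N^{-\eta}/2$ with probability tending to one. Therefore
$$\hat T_N=\frac{\ell^{-1}\sum u_jL_j}{\max\{\ell^{-1}\sum L_j,\ N^{-\eta}/2\}}$$
satisfies $E|\hat T_N-T_N|\to0$. By Fubini's theorem we can fix the draws $(i,v)$ on each atom so that this remains true. The $\theta_j$ are now deterministic maps from a fixed tame family, with $H(\theta,\theta_j(\theta))\le r_+$ on $S$.

### D.5 Coupling Two Parameter Values

Let $\epsilon=N^{-3\eta}$ and
$$\xi_j(y,\theta)=\{f_N(y|\theta_j(\theta))/f_N(y|\theta)\}^{1/2}-1 .$$
Consider the sets where $f_N(y|\theta)$, $\xi_j$ or $-\xi_j$ exceeds $e^{i\epsilon}$, for integers $i$ with $N^{-4}\le e^{i\epsilon}\le N^{b+4}$. Over all $j$ and all retained atoms $S$, they are unions of members of a sparse collection. Apply Lemma 4 in the variable $y$, and add the sets that define the atoms $S$. Call the resulting sparse collection in $V$ the *final collection*.

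Let $\theta$ and $\tilde\theta$ lie in one atom of the final collection, inside a retained $S$. Use tildes for quantities at $\tilde\theta$. With the maps of this last application of Lemma 4, define $\Psi(\Phi_i(\theta,v))=\Phi_i(\tilde\theta,v)$. The domain and range of $\Psi$ omit volumes smaller than every power of $N$. The map $\Psi$ preserves Lebesgue measure and the sampling density within factors $1+O(\epsilon)$. It also satisfies
$$|\xi_j(y,\theta)-\xi_j(\Psi y,\tilde\theta)|\le2\epsilon|\xi_j(y,\theta)|+O(N^{-4}).$$

Couple one observation under $\theta$ with one under $\tilde\theta$ as follows. Transport the fraction $1-C\epsilon$ of the first law, restricted to the domain of $\Psi$, by $\Psi$. Couple the remainders independently. Each remainder is at most $O(\epsilon)$ times the corresponding law, except on the omitted set. That set is negligible because $f_N$ and $\xi_j$ are polynomially bounded. Hence
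$$E(\xi_j-\tilde\xi_j)^2=O(\epsilon)\,(E\xi_j^2+E\tilde\xi_j^2)+O(N^{-3})=O(\epsilon r_+).$$

Use $N$ independent copies of this coupling. With respect to their joint law, $L_j$ and $\tilde L_j$ are product probability densities. The square roots of their factors are $1+\xi_j$ and $1+\tilde\xi_j$, up to normalizing constants $1+O(N^{-3})$. Subadditivity of the squared Hellinger distance gives $E|L_j-\tilde L_j|=O\{(N\epsilon r_+)^{1/2}\}$. Since $u_j=\tilde u_j$,
$$\big|E_\theta\chi(\hat T_N)-E_{\tilde\theta}\chi(\hat T_N)\big|\le CN^\eta\,\ell^{-1}\sum_jE|L_j-\tilde L_j|=O\{N^{-\eta/2}(\log N)^{3/2}\},\tag{D.6}$$
uniformly over such pairs.

### D.6 Conclusion

Partition $V$ into cubes of side $\delta\asymp N^{-a/4}$. The boundary of each set in the final collection has dimension less than $q$. By Lemma 1, it meets $O(\delta^{1-q})$ cubes. The cubes that meet any of these boundaries thus have total volume $N^{O(\eta)}\delta$. Choose $\eta$ so small that this tends to zero.

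Every other cube is connected and so lies in a single atom. By (D.6) and $E|\hat T_N-T_N|\to0$, the function $\theta\mapsto E_\theta\chi(T_N)$ differs by $o(1)$ in $L^1(V)$ from the function $\bar\chi_N$ obtained by averaging it over each cube.

Let $h_N$ be the sign of $\bar\chi_N-\int\chi$. It is constant on cubes, and
$$\int_V\Big|\bar\chi_N-\int\chi\Big|=E\Big[h_N(\theta)\Big\{\chi(T_N)-\int\chi\Big\}\Big].$$
By (D.4), $\theta$ and $\theta'$ lie in the same cube with probability tending to one. We may therefore replace $h_N(\theta)$ by $h_N(\theta')$ at a cost of $o(1)$.

Given $(Y,\theta')$, the parameter $\theta$ follows the posterior, under which $\psi(\theta)$ has a continuous distribution function. So $T_N$ is conditionally uniform, and the expectation with $h_N(\theta')$ is zero. This proves (D.1) and the theorem. ∎

## References

Ambrosio, L., Capasso, V. and Villa, E. (2009). On the approximation of mean densities of random closed sets. *Bernoulli* 15, 1222–1242.

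Basu, S. (2010). Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.* 100, 405–428.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Binyamini, G. and Novikov, D. (2021). The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.* 7, 419–430.

Borgert, J. E. and Hannig, J. (2024). A Bernstein–von Mises theorem for generalized fiducial distributions. arXiv:2401.17961.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* 72, 1445–1480.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44, 884–888.

Fisher, R. A. (1930). Inverse probability. *Proc. Cambridge Philos. Soc.* 26, 528–535.

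Ghosal, S., Ghosh, J. K. and Samanta, T. (1995). On convergence of posterior distributions. *Ann. Statist.* 23, 2145–2152.

Hannig, J. (2009). On generalized fiducial inference. *Statist. Sinica* 19, 491–544.

Hannig, J. (2013). Generalized fiducial inference via discretization. *Statist. Sinica* 23, 489–514.

Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: A review and new results. *J. Amer. Statist. Assoc.* 111, 1346–1361.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* 49, 182–202.

Le Cam, L. (1973). Sur les contraintes imposées par les passages à la limite usuels en statistique. *Bull. Int. Statist. Inst.* 45.

Liu, Y., Hannig, J. and Murph, A. C. (2022). A geometric perspective on Bayesian and generalized fiducial inference. arXiv:2210.05462.

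Sonderegger, D. L. and Hannig, J. (2014). Fiducial theory for free-knot splines. In *Contemporary Developments in Statistical Theory*. Springer.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 189–211.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84, 497–540.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Villa, E. (2014). On the local approximation of mean densities of random closed sets. *Bernoulli* 20, 1–27.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.
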